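# A secretary problem with observations missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract** An employer views $N$ applicants with independent, identically distributed continuous values, and can rank only those who are available for interview. Ramsey found that when each applicant is available with probability $p$, the limiting probabilities of hiring the best of all the applicants and the best available applicant are $p/e$ and $1/e$. We ask what remains of these guarantees when applicants are available independently with probability *at least* $p$, under a rule that may depend on their own value and position. The results concern the worst such rule, for $p\le 1/4$ and $N$ sufficiently large given $p$. If the employer does not know the rule, her optimal probabilities of success are $p^{4/3}$ and $p^{1/2}$, up to constant factors. If she knows it, they are $p^{4/3}\log^{1/3}(1/p)$, up to a power of $\log\log(1/p)$, and $p^{1/3}$, up to a power of $\log(1/p)$.

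*2010 Mathematics Subject Classification:* 60G40; 62L15.

*Key words and phrases:* secretary problem, missing observations, missing not at random, minimax stopping.

## 1. Introduction

An employer (she) views $N$ applicants (each referred to as he) in random order and may hire one of them, without recall. An applicant who is unavailable for interview can be neither hired nor ranked. In Model One the employer's goal is the best of all the applicants, and in Model Two it is the best available applicant. Ramsey [12] studied both models when every applicant is available with the same probability $p$. As $N\to\infty$, it is optimal to reject the first $N/e$ applicants and then accept the first one who beats all those interviewed before him. The expected rewards tend to $p/e$ and $1/e$.

As Ramsey points out, a fixed probability amounts to assuming that rival employers have preferences unrelated to hers. Otherwise, availability may depend both on how good an applicant is and on when he is invited. We allow such dependence, keeping the independence of the applicants and keeping $p$ as a lower bound. Nobody is less likely to attend than before, so one might expect the two guarantees to survive up to a constant factor. We show that each loses a power of $p$, and we find these powers.

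The classical problem is treated by Gilbert and Mosteller [6]. Smith [13] and Tamaki [14] allow applicants to refuse an offer, and Tamaki [15] lets the probability of refusal depend on rank. In those models every applicant is ranked, so refusals do not distort the sequence of relative ranks. The class of availability rules used here is the realisable contamination class of Ma *et al.* [10], who study estimation from data that are missing not at random.

Under such a rule the observations are independent but not identically distributed. Hill and Kennedy [8] give sharp guarantees for independent observations whose values are seen, and Pfeifer [11] treats a family in which the record indicators remain independent. Other departures from the classical assumptions include ambiguous record probabilities (Chudjakow and Riedel [3]), non-uniform arrival orders (Kesselheim *et al.* [9]) and adversarial arrivals (Bradac *et al.* [1]). We know of no earlier bounds for the problem considered here.

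Three ingredients of the proofs are borrowed. The first is the first-moment bound on monotone subsequences (see Hammersley [7]); related square-root bounds on numbers of records appear in Damerow *et al.* [5]. The second is the familiar difficulty of guessing the end of an improving sequence (see e.g. Correa *et al.* [4]). The third is the use of an exponential prior to make a count uninformative, as in Bruss [2].

Section 2 treats Model One. With $L=\log(1/p)$, the worst-case reward has order $p^{4/3}$ when the rule is unknown, and knowing the rule gains a factor $L^{1/3+o(1)}$ as $p\to0$ (Theorem 2.8). Section 3 treats Model Two, where knowing the rule changes the exponent from $1/2$ to $1/3$ (Theorem 3.5). In both theorems $N$ is large given $p$. Section 4 lists what remains open.

## 2. Model One

The values $X_1,\dots,X_N$ are independent with a common continuous distribution, which we may take to be uniform on $(0,N)$. **Smaller values are better.** A *rule* is a sequence of measurable functions $a_i:(0,N)\to[p,1]$. Applicant $i$ appears at time $i/N$ and is available with probability $a_i(X_i)$, independently of the other applicants. Put $Y_i=X_i$ if he is available and $Y_i=\infty$ otherwise. The model of [12] is the case $a_i\equiv p$.

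The employer knows $N$ and $p$ and may randomize. She observes which applicants are available and the relative ranks of those who are. Let $v_1(\sigma,a)$ be the probability that strategy $\sigma$ hires the best of all the applicants under rule $a$. Define
$$U_1=\sup_\sigma\inf_a v_1(\sigma,a),\qquad V_1=\inf_a\sup_\sigma v_1(\sigma,a).$$
These are the guarantees of an *uninformed* employer, who does not know the rule, and of an *informed* employer, who does.

In all lemmas and propositions, $p$ is below a small absolute constant and $N$ is sufficiently large given $p$. The letters $c,C$ denote positive absolute constants, which may change from line to line. From now on, $o(1)$ refers to $N\to\infty$ with $p$ fixed, uniformly in the rule and the strategy.

### 2.1. The Expected Reward

An available applicant who beats all earlier available applicants is a *candidate*. We may assume that only candidates are accepted. Let $D_i=1$ if the employer has not stopped before applicant $i$ and would accept him were he a candidate, and let $D_i=0$ otherwise. Then $D_i$ depends only on her randomization and her observations of the first $i-1$ applicants. Her *readiness* under a law $P$ is
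$$\rho(P)=\frac1N\sum_{i=1}^N P(D_i=1).$$

Let $P_x$ be the law obtained by conditioning all values to exceed $x$. Conditioning on the position and value of the best applicant gives
$$v_1=\sum_i\int_0^N\frac{a_i(x)}N\Big(1-\frac xN\Big)^{N-1}P_x(D_i=1)\,dx .$$
Hence, if every $a_i$ equals $p$ on $(0,z)$, then
$$v_1\le e^{-z}+p\sup_{x<z}\rho(P_x).\tag{1}$$
For any rule, the event that $Y_i\le1$ and all other values exceed $1$ has probability at least $p/(eN)$. Hence
$$v_1\ge \frac pe\,\rho(P_1).\tag{2}$$

**Lemma 2.1** *Suppose that for each $i$ there are a $\sigma$-field $\mathcal G_i$ and an event $E_i\in\mathcal G_i$ such that $D_i\mathbf 1_{E_i}$ is $\mathcal G_i$-measurable and $P(i\text{ is a candidate}\mid\mathcal G_i)\ge\theta/N$ on $E_i$. Then*
$$\rho(P)\le 1/\theta+\max_iP(E_i^c).$$

**Proof** At most one applicant is hired, so
$$1\ge\sum_iP(D_i=1,\ i\text{ is a candidate})\ge\frac\theta N\sum_iP(D_i=1,\ E_i).\qquad\blacksquare$$

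### 2.2. Form of the Strategies

Let $\sigma(s,r)$ be the following strategy. Reject everybody up to time $s$, draw $J$ uniformly from $\{1,\dots,r\}$, and accept the $J$-th candidate after time $s$.

Call a law *admissible* if the $Y_i$ are independent and, for some $x\le1/p$, each takes values in $(x,N)\cup\{\infty\}$ and has density between $p/N$ and $2/N$ on $(x,N)$. For example, $P_1$ is admissible. Given an admissible law, define $h(s)$ by
$$\sum_{l\le sN}P\big(Y_l\le x+h(s)\big)=\tfrac12 .$$
We use only times $s\ge p/4$, for which $h(s)$ exists when $N$ is large. The function $h$ is non-increasing, and $h(s)\le1/(ps)$.

When $h$ is large, there is a good chance of a long period without candidates. When $h$ is small, there is little room for many candidates. The next lemma makes this precise.

**Lemma 2.2** *Let the law be admissible and let $t=i/N>s$.*

**(a)** *Under $\sigma(s,1)$, we have $P(D_i=1)\ge ps\,h(t)/4$.*

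**(b)** *Under $\sigma(s,r)$ with $r\ge8\sqrt{(t-s)h(s)}$, we have $P(D_i=1)\ge1/(4r)$.*

**Proof** Let $R$ be the number of candidates strictly between times $s$ and $t$. Under $\sigma(s,r)$ we have $P(D_i=1)=P(R<r)/r$.

(a) Suppose exactly one of $Y_1,\dots,Y_i$ is at most $x+h(t)$, and that it appears by time $s$. Then $R=0$. This event has probability at least $\lfloor sN\rfloor\cdot\frac{p\,h(t)}N\cdot\frac12$.

(b) With probability at least $1-e^{-1/2}>1/3$, some $Y_l\le x+h(s)$ appears by time $s$. In that case, $R\ge r$ requires a decreasing subsequence of length $r$ with times in $(s,t)$ and values in $(x,x+h(s)]$. The existence of such a subsequence is independent of the applicants up to time $s$. Its probability is at most
$$\frac{((t-s)N)^r}{r!}\cdot\frac{(2h(s)/N)^r}{r!}\le\Big(\frac{2e^2(t-s)h(s)}{r^2}\Big)^r<\frac14 .$$
Thus $P(R<r)\ge1/4$. ■

**Proposition 2.3** *Tossing a fair coin between $\sigma(1/4,1)$ and $\sigma(1/2,\lceil8p^{-1/3}\rceil)$ gives $v_1\ge cp^{4/3}$ under every rule.*

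**Proof** Apply Lemma 2.2 to $P_1$. If $h(1/2)\ge p^{-2/3}$, part (a) gives $P_1(D_i=1)\ge p^{1/3}/16$ under the first strategy at all times in $(1/4,1/2]$. Otherwise, part (b) gives $P_1(D_i=1)\ge cp^{1/3}$ under the second strategy at all times in $(1/2,1]$. Now use (2). ■

An informed employer can do slightly better. She waits for rare patterns of ranks which indicate that the best value so far is unusually hard to beat.

**Proposition 2.4** *For every rule there is a strategy with $v_1\ge cp^{4/3}L^{1/3}(\log L)^{-2}$.*

**Proof** Put
$$\eta=\frac{(\log L)^3}{\sqrt L},\qquad H=(p\eta)^{-2/3},\qquad\theta=\eta\sqrt H .$$
Then $pH=1/\theta=(pL)^{1/3}(\log L)^{-2}$. By (2), it suffices to obtain $\rho(P_1)\ge c/\theta$.

If $h(1/2)\ge H$, then $\sigma(1/4,1)$ achieves this by Lemma 2.2(a). Otherwise, the event that some $Y_l\le1+H$ appears by time $1/2$ has probability at least $1/3$. Let $P$ be $P_1$ conditioned on this event. It suffices to obtain $\rho(P)\ge c/\theta$. The conditioning does not affect applicants after time $1/2$. Observations below are defined as though the employer never stopped.

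*Step 1: finding similar applicants.* For $i>N/2$, let $F_i(z)=NP(Y_i\le z)$. This function is 2-Lipschitz and vanishes at $1$. Let $\xi_i$ be the largest $z\in[1,1+H]$ such that
$$\sum_{N/2<l<i}P(Y_l\le z)\le L,$$
and let $q_i$ be the largest $z\in[1,\xi_i]$ such that $F_i(z)\le\theta$.

The sequence $\xi_i$ is non-increasing, and $\sum_{i:\,\xi_i\ge z}P(Y_i\le z)\le L+1$ for each $z$. Integrating over $z$ gives $\sum_i\int_1^{\xi_i}F_i\le2LHN$. So all but $N/8$ of these applicants are *regular*, meaning that $\int_1^{\xi_i}F_i\le16LH$. This integral is at least $F_i(\xi_i)^2/4$ and at least $\theta(\xi_i-q_i)$. Regular applicants therefore satisfy
$$F_i(\xi_i)\le8\sqrt{LH},\qquad \xi_i-q_i\le16LH/\theta.\tag{3}$$

Divide $(1/2,1]$ into $n=\lfloor\theta/L\rfloor$ equal periods. The sequence $\xi_i$ falls by more than $4H/n$ in at most $n/4$ of them. The remaining periods contain at least $(1/4-o(1))N$ regular applicants, so at least $n/5$ of them contain $N/(8n)$ or more each. Retain $\lceil e^{L/6}\rceil\le n/5$ such periods.

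In a retained period, the $q_i$ of the regular applicants lie in an interval of length $24LH/\theta$. This is covered by at most $25L/\eta^2$ intervals of length $\theta$. One of these, say $[\ell-\theta,\ell]$, contains $q_i$ for at least $N\eta^2/(200\theta)$ regular applicants of the period.

Put $w=\eta^2/(500\theta)$. Let the first $\lceil wN\rceil$ of these applicants form the *test set* $T$, and the next $\lceil wN\rceil$ the *action set* $A$. Let $u=\max T$ and $Z=\min_{l\le u}Y_l$. Call the period *safe* if
$$P(Z>\ell\mid\text{observations of the first }u\text{ applicants})\le\eta^2 .$$
We have $F_i(\ell)\le3\theta$ for $i\in A$. So, given observations that make the period safe, $A$ contains a candidate with probability at most $\eta^2+6w\theta\le2\eta^2$.

*Step 2: the probability of a safe period.* Fix a retained period, and put
$$\xi=\xi_u,\qquad G(z)=\sum_{i\in T}P(Y_i\le z),\qquad Z'=\min_{l\le u,\ l\notin T}Y_l .$$
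By (3), $G(\xi)\le16w\sqrt{LH}\le L/2$. If $\xi<1+H$, the definition of $\xi$ now gives $P(Z'>\xi)\le e^{-L/2}$. If $\xi=1+H$, this probability is zero.

Call the observations made before the period *typical* if, given them, $Z'>\xi$ has probability at most $e^{-L/4}$. They are atypical with probability at most $e^{-L/4}$. Fix typical observations and write $\tilde P$ for the conditional law. We claim that
$$\tilde P(\text{the period is safe})\ge\tfrac12e^{-L/8}.\tag{4}$$

If $\tilde P(Z'>\ell)\le\eta^2/2$, this follows from $Z\le Z'$ and Markov's inequality. Otherwise $\tilde P(\ell<Z'\le\xi)\ge\eta^2/4$. In particular $\ell<\xi$, so for $i\in T$ we have $q_i<\xi_i$ and hence $F_i(\ell)\ge\theta$. Therefore
$$G(\ell)\ge\frac{\eta^2}{500},\qquad\frac{G(\ell)}{G(\xi)}\ge\frac{\eta}{8\sqrt L}.$$

Let $k=\lceil L/(\log L)^{3/2}\rceil$. Let $E$ be the event that at least $k$ members of $T$ have $Y_i<Z'$. The employer observes whether $E$ occurs. Given $Z'\in(\ell,\xi]$, count the members of $T$ with $Y_i\le\ell$ and those with $\ell<Y_i<Z'$. Up to $o(1)$ in total variation, these counts are independent Poisson variables with means $G(\ell)$ and $G(Z')-G(\ell)$. For small $p$ it follows that
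$$\tilde P(E)\ge\frac{\eta^2}{4e}\Big(\frac{\eta^2}{500k}\Big)^k-o(1)\ge e^{-L/8},$$
$$\tilde P(E,\ Z>\ell)\le e^{-L/4}+\Big(1-\frac{\eta}{8\sqrt L}\Big)^k\tilde P(E)+o(1)\le\frac{\eta^2}2\tilde P(E).$$
Here we used $k\log(500k/\eta^2)\le CL/\sqrt{\log L}$ and $k\eta/\sqrt L\ge(\log L)^{3/2}$. By Markov's inequality, given $E$ the period is safe with probability at least $1/2$. This proves (4).

*Step 3: the strategy.* By (4), the number of retained periods that are safe or are preceded by atypical observations dominates a binomial variable with mean at least $e^{L/24}/2$. The probability that any of them is preceded by atypical observations is at most $2e^{-L/12}$. So with probability at least $3/4$ there are at least $n_0=\lfloor1/(8\eta^2)\rfloor$ safe periods.

The employer accepts the first candidate in the action sets of the first $n_0$ safe periods. Under $P$, such a candidate exists with probability at most $2\eta^2n_0\le1/4$. Hence, with probability at least $1/2$, we have $D_i=1$ for at least $n_0wN$ applicants. Thus $\rho(P)\ge n_0w/2\ge c/\theta$. ■

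### 2.3. Examples

The following rules hide the best applicant in a stream of candidates who look just like him.

Divide the applicants into $m$ consecutive blocks of size $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$. Given levels $z_0>z_1>\dots>z_m$, assign to block $j$ the band $B_j=(z_j,z_{j-1})$. An applicant in block $j$ is *low* if he is available and his value is below $z_j$. The *rivals* of an applicant in block $j$ are the earlier applicants of that block whose values lie in $B_j$.

The first example, the *fixed staircase*, has
$$K=\lceil L\rceil,\qquad m=\lceil(pL)^{-1/3}\rceil,\qquad z_j=(2m-j)Km .$$
In block $j$, the probability of availability is $p$ below $z_j$ and $1$ above $z_j$.

**Lemma 2.5** *Suppose availability follows the fixed staircase. Let the values be independent under $P$, each uniform on some subset of $(0,N)$ containing $(z_m,N)$. Then every strategy has $\rho(P)\le C(pL)^{1/3}$.*

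**Proof** Let $i$ be in block $j$ and have $k$ rivals. Let $\mathcal G_i$ be generated by the employer's randomization, the set of rivals, their relative order, and $Y_l$ for all other $l<i$. Let $E_i$ be the event that $k<12K$ and no earlier applicant is low.

On $E_i$, every earlier available applicant who is not a rival has value above $B_j$. So on $E_i$ the employer's observations are determined by $\mathcal G_i$. Given $\mathcal G_i$, the rivals' values are the order statistics of $k$ uniform points in $B_j$. On $E_i$, applicant $i$ is therefore a candidate with conditional probability at least
$$\frac{Km}{N(k+1)}\ge\frac m{12N}.$$

The expected number of rivals is at most $4K$, so $P(k\ge12K)\le(4K)^{12K}/(12K)!\le e^{-K}$. The expected number of low applicants is at most $2pz_0=4pKm^2$. Lemma 2.1 gives
$$\rho(P)\le12/m+e^{-K}+4pKm^2\le C(pL)^{1/3}.\qquad\blacksquare$$

**Proposition 2.6** *Under the fixed staircase, every strategy has $v_1\le Cp^{4/3}L^{1/3}$.*

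**Proof** Apply (1) with $z=z_m$, and apply Lemma 2.5 to each $P_x$. ■

The logarithm arises because a large number of rivals signals that the next candidate is unlikely to come soon. Against an uninformed employer we can remove this signal by giving the bands random, approximately exponential, widths.

**Proposition 2.7** *There is a random rule under which every strategy of an uninformed employer has expected reward at most $Cp^{4/3}$.*

**Proof** Let $m=\lceil p^{-1/3}\rceil$, $M=\lceil N/m\rceil$ and $z_m=m$. Let $z_{m-1}<\dots<z_0$ be the $m$ smallest of $M$ independent uniform points in $(m,N)$. In block $j$, the probability of availability is $1$ on $B_j$ and $p$ elsewhere. The widths of the bands have joint density proportional to $(N-z_0)^{M-m}$, and $\mathbf E z_0\le2m^2$.

Inequality (1) holds for the averaged reward, with $z=m$ and with the randomness of the rule included in $P_x$. Fix $x<m$ and an applicant $i$ in block $j$. Classify the earlier applicants as *unavailable*, *low*, *rivals*, *far* (available, with value above $z_0$) or *middle* (all others). Middle applicants have values in $(z_{j-1},z_0)$. Let $\mathcal G_i$ be generated by

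- the employer's randomization and the widths of all bands except $B_j$;
- the class of each earlier applicant;
- the relative order of the rivals, and that of the far applicants;
- the differences $X_l-z_{j-1}$ for the middle applicants.

Suppose there are $k$ rivals, $f$ far applicants, and $g$ earlier unavailable applicants in block $j$. Write $w=|B_j|$ and $b=N-z_0+w$, so that $b$ is $\mathcal G_i$-measurable. Let $E_i$ be the event that no earlier applicant is low, $f\le2pN$ and $b\ge N/2$. On $E_i$ the employer's observations are determined by $\mathcal G_i$. Markov's and Chebyshev's inequalities give $P_x(E_i^c)\le4pm^2+o(1)$.

We find the conditional law of $w$ on $E_i$. Changing $w$ translates $B_1,\dots,B_{j-1}$ together with $z_{j-1}$. Thus the likelihood of a middle applicant, or of an unavailable applicant from an earlier block, does not depend on $w$. A rival contributes a factor proportional to $w$, a far applicant one proportional to $b-w$, and an unavailable applicant of block $j$ one proportional to $N-x-w$. The conditional density of $w$ on $(0,b)$ is therefore proportional to
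$$w^k(b-w)^{M-m+f+g}\Big(\frac{N-x-w}{b-w}\Big)^g .$$
The last factor is non-decreasing in $w$, because $N-x>b$. Dropping it cannot increase the mean, and leaves a scaled beta density. Hence
$$\mathbf E(w\mid\mathcal G_i)\ge\frac{b(k+1)}{M-m+f+g+k+2}\ge\frac{m(k+1)}{12},$$
since each of $M$, $f$ and $g+k$ is at most $2N/m$.

Given $\mathcal G_i$ and $w$, on $E_i$ applicant $i$ is a candidate with probability at least $w/(N(k+1))$. The factor $k+1$ cancels, so Lemma 2.1 applies with $\theta=m/12$. By (1), the reward is at most
$$e^{-m}+p\big(12/m+4pm^2+o(1)\big)\le Cp^{4/3}.\qquad\blacksquare$$

### 2.4. Asymptotics

**Theorem 2.8 (Best of all the applicants.)** *There are absolute constants $c,C>0$ such that, for $0<p\le1/4$ and $N\ge N_0(p)$,*
$$cp^{4/3}\le U_1\le Cp^{4/3},\qquad \frac{c\,p^{4/3}L^{1/3}}{(\log L)^2}\le V_1\le Cp^{4/3}L^{1/3}.$$

**Proof** For small $p$, combine Propositions 2.3, 2.4, 2.6 and 2.7. Both $U_1$ and $V_1$ are non-decreasing in $p$ and at most $1$, so the remaining values of $p$ are covered by changing the constants. ■

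Under the fixed staircase, a better applicant is never more likely to attend than a worse one in the same position. Moreover, the expected number of unavailable applicants is at most $z_0$, however large $N$ is. For small $p$, the employer nevertheless does much worse than when a proportion $1-p$ of the applicants are missing completely at random.

The loss depends on the information structure of [12]. If the employer could rank unavailable applicants, as in [13], the classical strategy would earn at least $p/e$ under every rule. If she could see the values of available applicants, accepting the first $Y_i\le1$ would also earn at least $p/e$.

## 3. Model Two

The employer now wins if she hires the best available applicant. Denote the probability of this by $v_2(\sigma,a)$, and define $U_2$ and $V_2$ as before.

### 3.1. The Expected Reward

Let $\mu_i(x)=P(Y_i\le x)$, so that $px/N\le\mu_i(x)\le x/N$. Define $x_1<x_2\le1/(2p)$ by
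$$\sum_i\mu_i(x_1)=\tfrac14,\qquad\sum_i\mu_i(x_2)=\tfrac12 .$$
For $x\le x_2$, the law $Q_x$ obtained by conditioning every $Y_i$ to exceed $x$ is admissible. The employer wins if $i$ is the only applicant with $Y_i\le x$ and $D_i=1$. Hence
$$v_2\ge\frac12\sum_i\mu_i(x)\,Q_x(D_i=1)\qquad(x\le x_2).\tag{5}$$
We call $\mu_i(x)$ the *weight* of applicant $i$. Unlike in (2), the weights may be concentrated on a short interval of time, whose location depends on the rule.

### 3.2. Form of the Strategies

For $k\ge1$, let $t_k=2^{-k}$ and $I_k=(t_k,2t_k]$.

**Proposition 3.1** *For every rule there is a strategy with $v_2\ge cp^{1/3}/L$.*

**Proof** Use (5) with $x=x_2$. Each weight is at most $1/(2pN)$, so the intervals $I_k$ with $t_k\ge p/4$ carry total weight at least $1/4$. There are at most $CL$ of them. Hence some such $I_k$ can be split at a time $s$ into two parts, each of weight at least $c/L$.

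If $t_kh(s)\ge p^{-2/3}$, apply Lemma 2.2(a) to $\sigma(t_k,1)$ on the first part. Otherwise, apply Lemma 2.2(b) to $\sigma(s,\lceil8p^{-1/3}\rceil)$ on the second part. In either case $Q_{x_2}(D_i=1)\ge cp^{1/3}$ throughout that part. ■

An uninformed employer chooses one of the following strategies, each with probability $1/3$.

**A** Use $\sigma(1/2,1)$.

**B** Use $\sigma(1/2,\lceil8p^{-1/2}\rceil)$.

**C** Among the $k$ with $t_k\ge\sqrt p/32$, choose one with probability proportional to $t_k^{1/4}$. Then toss a fair coin between $\sigma(t_k,1)$ and $\sigma(s,\lceil8t_k^{-1/2}\rceil)$, where $s$ is uniform on $I_k$.

**Proposition 3.2** *This mixture gives $v_2\ge c\sqrt p$ under every rule.*

**Proof** First suppose that $x_1\ge p^{-1/2}$. If $\sum_{i>N/2}\mu_i(x_2)\ge1/8$, then **B** earns at least $c\sqrt p$, by (5), Lemma 2.2(b) and $h(1/2)\le2/p$. Otherwise,
$$\sum_{l\le N/2}\big(\mu_l(x_2)-\mu_l(x_1)\big)\ge\tfrac18 .$$
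Strategy **A** wins if, for some $l\le N/2<i$, we have $Y_i\le x_1<Y_l\le x_2$ and all the other $Y$'s exceed $x_2$. These events are disjoint, and their total probability is at least $\frac18\cdot\frac{px_1}2\cdot\frac12\ge\sqrt p/32$.

Now suppose that $x_1<p^{-1/2}$. Use (5) with $x=x_1$, so that each weight is at most $1/(N\sqrt p)$, and consider **C**. Since $\sum_kt_k^{1/4}<6$, each permitted $k$ is chosen with probability at least $t_k^{1/4}/6$. Put
$$H_k=p^{-1/2}t_k^{-5/4},\qquad\tau_k=\sqrt p\;t_k^{1/4}/100 .$$

Let $t=i/N\in I_k$. If $h(t)\ge H_k$, then Lemma 2.2(a) gives
$$Q_{x_1}(D_i=1)\ge c\,t_k^{1/4}\cdot p\,t_kH_k=c\sqrt p .$$
If $t-\tau_k\in I_k$ and $h(t-\tau_k)<H_k$, then $(t-s)h(s)\le\tau_kH_k\le1/t_k$ for every $s\in(t-\tau_k,t)$. Lemma 2.2(b) then gives
$$Q_{x_1}(D_i=1)\ge c\,t_k^{1/4}\cdot\frac{\tau_k}{t_k}\cdot t_k^{1/2}\ge c\sqrt p .$$

As $h$ is monotone, the times in $I_k$ satisfying neither condition lie in an interval of length $\tau_k$. The permitted $I_k$ omit only an initial interval of length less than $\sqrt p/16$. All the exceptional times together thus carry weight at most $6/100+1/16+o(1)\le1/8$. The other times carry weight at least $1/8$, and (5) completes the proof. ■

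### 3.3. Examples

Against an informed employer, we add to the fixed staircase a few outstanding applicants, arranged so that the first of them is usually the best.

**Proposition 3.3** *There is a rule under which every strategy has $v_2\le C(pL)^{1/3}$.*

**Proof** Take the fixed staircase and put $d_j=m-j+1$. Starting from $0$, lay out consecutive intervals $J_1,\dots,J_m$ with $|J_j|=2m/d_j$. Their total length is at most $2m^2\le z_m$. Call an applicant of block $j$ a *star* if his value lies in $J_j$. Modify the rule so that stars are always available.

The expected number of stars in block $j$ is $2/d_j+o(1)$. So the probability of no star before block $j$ is at most
$$\exp\Big(-\sum_{d=d_j+1}^m\frac2d+o(1)\Big)\le(1+o(1))\Big(\frac{d_j+1}{m+1}\Big)^2\le\frac{5d_j^2}{m^2}.$$
Consequently, any given applicant is the first star with probability at most $10/N$.

Stars in later blocks are worse than those in earlier blocks. The first star is therefore the best available applicant unless one of the following occurs.

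- There is no star. This has probability at most $1/m$.
- The first star's block contains another star. This has probability at most $\sum_j(5d_j^2/m^2)(3/d_j^2)=15/m$.
- An available applicant who is not a star has value below $z_m$. This has probability at most $pKm^2$.

Let $P'$ be the law conditioned on there being no stars. Since $D_i$ depends only on the past, the employer hires the first star with probability at most $10\rho(P')$. Lemma 2.5 applies to $P'$. Hence
$$v_2\le16/m+pKm^2+10\rho(P')\le C(pL)^{1/3}.\qquad\blacksquare$$

Against an uninformed employer, we let the stream of candidates end at a hidden time.

**Proposition 3.4** *There is a random rule under which every strategy of an uninformed employer has expected reward at most $C\sqrt p$.*

**Proof** Use $m=\lfloor p^{-1/2}/2\rfloor$ blocks and choose $S$ uniformly from $\{1,\dots,m\}$. An applicant in a block $j\le S$ is *marked* if his value lies in $((S-j)m,(S-j+1)m)$. Marked applicants are always available, and all others are available with probability $p$. Write $P^S$ for the law given $S$. Each of the first $S$ blocks contains no marked applicant with probability $e^{-1}+o(1)\le1/2$, even if one specified applicant is ignored.

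Suppose the best available applicant is unmarked. Then either nobody is marked, or his value lies in $(lm,(l+1)m)$ for some $0\le l<S$ and blocks $S-l+1,\dots,S$ contain no marked applicant. The probability of this is at most
$$2^{-S}+\sum_{l\ge0}pm\,2^{-l}=2^{-S}+2pm .$$
In any other case, a win implies one of the events $A_j$, $j\le S$, where $A_j$ means that the employer stops in block $j$ and blocks $j+1,\dots,S$ contain no marked applicant.

Let $\pi_j$ be the probability under $P^m$ that she stops in block $j$, so that $\sum_j\pi_j\le1$. Put $d=(m-S)m$. Add $d$ modulo $N$ to each value in the first $S$ blocks, leaving availability unchanged. On those blocks this transforms $P^S$ into $P^m$. It preserves the employer's observations on the event $W$ that no available applicant has value above $N-d$. By the independence of the blocks,
$$P^S(A_j\cap W)\le\pi_j\,2^{-(S-j)}.$$

To remove $W$, call an applicant *far* if he is available and his value exceeds $Sm$. Condition on the employer's randomization, the set of far applicants, their relative order, and $Y_l$ for all other applicants. This determines $A_j$, while the far values remain order statistics of uniform points in $(Sm,N)$. With probability $1-o(1)$ there are at most $2pN$ far applicants. In that case $W$ fails with conditional probability at most $2pNm^2/(N-m^2)\le2/3$. Hence
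$$P^S(A_j)\le3\pi_j2^{-(S-j)}+o(1).$$

Summing over $j$ and averaging over $S$, the reward is at most $7/m+2pm+o(1)\le C\sqrt p$. ■

### 3.4. Asymptotics

**Theorem 3.5 (Best of the available applicants.)** *There are absolute constants $c,C>0$ such that, for $0<p\le1/4$ and $N\ge N_0(p)$,*
$$c\sqrt p\le U_2\le C\sqrt p,\qquad\frac{c\,p^{1/3}}L\le V_2\le Cp^{1/3}L^{1/3}.$$

**Proof** For small $p$, combine Propositions 3.1–3.4. The remaining values of $p$ are treated as in Theorem 2.8. ■

The asymptotically optimal strategy of [12] does not attain these orders. Let $a_i\equiv p$ for $i\le N/e$ and $a_i\equiv1$ afterwards. That strategy then automatically rejects a limiting proportion $z=p/(p+e-1)$ of the available applicants. Its reward tends to $z\log(1/z)$, which has order $pL$.

## 4. Conclusion

The guarantees $p/e$ and $1/e$ do not extend from availability with probability $p$ to availability with probability at least $p$. For an uninformed employer and large $N$, they deteriorate by factors of exact order $p^{1/3}$ and $p^{1/2}$. For an informed employer, both deteriorate by $p^{1/3}$, up to logarithmic factors.

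The informed employer's loss requires dependence on value and position together. If the rule depends on only one of them, the available applicants are in uniformly random order, and their numbers obey the law of large numbers. Rejecting a proportion $1/e$ of them then recovers both guarantees in the limit.

We have not determined the leading constants, the power of $\log L$ in $V_1$, or the power of $L$ in $V_2$. Also, the examples for Model Two are not monotone in value, unlike the fixed staircase. It would be interesting to know how much is lost in Model Two when better applicants are never more likely to attend.
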